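# Optimal PAC-Bayesian bound for model averaging with unbounded log loss and its application to particle ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian model averaging predicts with the posterior mean of the likelihood, whereas standard PAC-Bayesian bounds control the posterior mean of the log-likelihood. The difference between the two losses, the Jensen gap, measures the benefit of diversity. Futami et al. recovered part of this gap with a second-order Jensen inequality, but their bound always leaves at least half of it. We prove a PAC-Bayesian bound that recovers the whole gap. It needs only an upper bound on the likelihood, so the log loss may be unbounded and heavy-tailed. We then show that, for every distribution of the predictive loss, the resulting generalization gap is optimal up to an absolute constant. In particular, the usual square-root rate can be guaranteed exactly when the exponential of the predictive loss has a finite mean. For heavier tails we obtain the sharp slower rates.

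## 1 Introduction

Bayesian model averaging (BMA) combines many models by averaging their likelihoods under a posterior distribution. Particle variational inference does this with a finite ensemble whose members repel each other [12]. A natural theoretical question is how much of the benefit of diversity seen on the training data carries over to new data.

Standard PAC-Bayesian bounds cannot answer it, since they start by applying the Jensen inequality, which discards that benefit. Masegosa [13] restored part of it through the variance of the likelihood. Futami et al. [7] did so through a weighted variance of the log-likelihood. Multi-sample bounds [16] restore more, at the price of a complexity term that depends on the number of samples. Recent work minimizes the loss of the average directly [14, 15], and its general guarantees for the log loss take a uniform convergence rate as an assumption. The difficulty is that the logarithm is steep near zero. A small share of posterior mass can remove most of the training loss at a poorly predicted point.

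This paper determines the exact order of that overfitting. It makes three contributions.

1. We replace the repulsion term in the bound of [7] by the whole Jensen gap. No lower bound on the likelihood and no moment condition is needed (Theorem 3).
2. We prove a matching lower bound for every distribution of the predictive loss, with no logarithmic factor between the two bounds (Theorem 4). This locates the threshold at which the square-root rate fails.
3. We derive a fully empirical bound for ensembles of classifiers. Its complexity is the average description length of one particle, whatever the ensemble size.

## 2 Background

We fix notation and recall the result to be improved.

### 2.1 Model averaging and the Jensen gap

Let $x_1,\dots,x_D$ be independent draws from $\nu$. The model $p(x|\theta)$ is jointly measurable, and $\theta$ ranges over a Borel subset $\Theta$ of a Euclidean space. In supervised learning, $x$ is an input-label pair and $p(x|\theta)$ is the conditional likelihood of the label. Our only assumption is
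$$0\le p(x|\theta)\le\bar p<\infty. \tag{1}$$
Fix a prior $\pi$ independent of the data. For a distribution $q$ on $\Theta$, put $p_q(x)=\mathbb E_q\,p(x|\theta)$ and
$$\mathrm{CE}(q)=-\mathbb E_\nu\ln p_q(x),\qquad \widehat{\mathrm{CE}}(q)=-\frac1D\sum_{d=1}^D\ln p_q(x_d).$$
We call $\ell_q(x)=\ln(\bar p/p_q(x))\ge0$ the *predictive loss*. When $\ln p(x|\cdot)$ is $q$-integrable, the *Jensen gap* is
$$J(x)=\ln p_q(x)-\mathbb E_q\ln p(x|\theta).$$

### 2.2 The second-order PAC-Bayesian bound

For fixed $x$, let $L(\theta)=\ln p(x|\theta)-\mathbb E_q\ln p(x|\theta)$ and $\beta=\sup_\theta L(\theta)$. The loss repulsion of [7] is
$$R(x)=\tfrac14\,\mathbb E_q\big[L^2e^{L-2\beta}\big].$$

**Theorem 1** ([7, Theorems 3 and 4]). *We have $J\ge R$. Moreover, for $c>0$ and $\xi\in(0,1)$, with probability at least $1-\xi$, every $q$ satisfies*
$$\begin{aligned}\mathrm{CE}(q)&\le-\mathbb E_\nu\big[\mathbb E_q\ln p(x|\theta)+R(x)\big]\\&\le-\frac1D\sum_{d=1}^D\big[\mathbb E_q\ln p(x_d|\theta)+\tilde R(x_d)\big]+\frac{\mathrm{KL}(q,\pi)+(\ln\xi^{-1}+\Psi'')/3}{cD}.\end{aligned}\tag{2}$$
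*Here $\tilde R\le R$ is a variant of $R$ with a smaller weight, and $\Psi''$ is a log-exponential moment depending on $\pi,\nu,c,D$.*

## 3 Method

We first prove the new bound, then show that it is optimal, and finally apply it to ensembles.

### 3.1 A generalization bound with the whole Jensen gap

An elementary estimate shows how much Theorem 1 loses.

**Proposition 1.** *We have $J\ge2R$, and the constant $2$ is the largest possible.*

The proof is in Appendix B.1. It follows that the middle term of Eq.(2) exceeds $\mathrm{CE}(q)$ by at least $\frac12\mathbb E_\nu J$, for every sample size.

To remove this loss, we need a change of measure inequality for the nonlinear map $q\mapsto\ln p_q$. Write
$$v(u)=(1-u)/u,\qquad 0<u\le1.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $f_1,\dots,f_D:\Theta\to[0,1]$ be measurable and put $u_d(q)=\mathbb E_qf_d$. Let $\mathcal Q$ be a finite set of distributions with $\mathrm{KL}(q,\pi)<\infty$ and $u_d(q)>0$ for all $d$. If $g_1,\dots,g_D$ are independent standard Gaussians, then for every $\tau>0$,*
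$$\mathbb E\max_{q\in\mathcal Q}\Big\{\tau\sum_dg_d\ln u_d(q)-C_0\tau^2\sum_dv(u_d(q))-\mathrm{KL}(q,\pi)\Big\}\le1. \tag{3}$$

*Proof sketch.* We compare the process with the sum of two others. The first is built from $(1-u_d)^m$ for $m=1,2,4,\dots$ and accounts for changes of $u_d$ by a bounded factor. The second accounts for larger changes. It uses partitions of $\mathcal Q$ within whose cells posteriors concentrate like ensembles of $m$ particles. In both, all scales $m$ share one KL budget, so no logarithmic factor appears. Appendix B.2 contains the proof. □

For $\eta\in(0,1]$ and a nonnegative random variable $S$, define
$$\mathrm{CE}_\eta(q)=-\mathbb E_\nu\ln\big((1-\eta)p_q(x)+\eta\bar p\big),\qquad \varphi_S(\eta)=\mathbb E\ln\big(1+\eta(e^S-1)\big).$$
We write $\varphi_q$ when $S=\ell_q(x)$ with $x\sim\nu$. Then $\mathrm{CE}(q)=\mathrm{CE}_\eta(q)+\varphi_q(\eta)$. Our main result is the following.

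**Theorem 3.** *There is an absolute constant $C$ such that, under Eq.(1), for every $\eta\in(0,1]$ and $\xi\in(0,1)$, with probability at least $1-\xi$, every $q$ satisfies*
$$\mathrm{CE}_\eta(q)\le\widehat{\mathrm{CE}}(q)+C\,\frac{\mathrm{KL}(q,\pi)+\ln(e/\xi)}{\eta D}. \tag{4}$$
*In particular, whenever the gaps $J(x_d)$ are defined,*
$$\mathrm{CE}(q)\le-\frac1D\sum_{d=1}^D\big[\mathbb E_q\ln p(x_d|\theta)+J(x_d)\big]+\varphi_q(\eta)+C\,\frac{\mathrm{KL}(q,\pi)+\ln(e/\xi)}{\eta D}. \tag{5}$$

*Proof sketch.* Smooth the likelihood by $\eta/2$, symmetrize, and apply an exponential form of Theorem 2. The smoothing absorbs the terms $v(u_d)$. Appendix B.3 contains the proof. □

**Remark 1.** Eq.(5) has the shape of Eq.(2), with $J$ in place of $\tilde R$ and $\varphi_q$ in place of the $\Psi''$ term. If $\mathrm{CE}(q)<\infty$, then $\varphi_q(\eta)\to0$ as $\eta\to0$ by dominated convergence. So for a fixed such $q$ with finite KL divergence and $\eta=D^{-1/2}$, the right side of Eq.(5) converges almost surely to $\mathrm{CE}(q)$. By Proposition 1, this is impossible for Eq.(2) unless $\mathbb E_\nu J=0$.

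**Remark 2.** As in [7], the upper bound on the likelihood may depend on $x$. The proof does not use that $p$ is normalized, so it applies to $p(x|\theta)/\bar p(x)$. If $\ln\bar p$ is $\nu$-integrable, this adds $D^{-1}\sum_d\ln\bar p(x_d)-\mathbb E_\nu\ln\bar p(x)$, which does not depend on $q$. Also, a union bound over $\eta=2^{-j}$ allows $\eta$ to be chosen after seeing the data. It doubles $C$ and adds $O(\ln\ln(3/\eta))$ to the numerator.

### 3.2 Optimality for every loss distribution

Let $S\ge0$ satisfy $0<\mathbb ES<\infty$. Let $\mathcal Q(S,K)$ be the set of posteriors with
$$\mathrm{KL}(q,\pi)\le K,\qquad \nu(\ell_q>s)\le\mathbb P(S>s)\quad\text{for all }s\ge0.$$
Define
$$\Gamma_S(\varepsilon)=\max_{0<\eta\le1}\min\{\varphi_S(\eta),\ \varepsilon/\eta\}. \tag{6}$$

**Theorem 4.** *For every such $S$, every $D\ge1$ and every $K\ge64$, the following hold.*

*(a) For every model satisfying Eq.(1) and every $\pi$ and $\nu$, with probability at least $1-\xi$, all $q\in\mathcal Q(S,K)$ satisfy*
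$$\mathrm{CE}(q)-\widehat{\mathrm{CE}}(q)\le(C+1)\,\Gamma_S\Big(\frac{K+\ln(e/\xi)}D\Big).$$

*(b) There is a binary classification problem with finite $\Theta$, and a prior, such that with probability at least $1/2$ some $q\in\mathcal Q(S,K)$ satisfies*
$$\mathrm{CE}(q)-\widehat{\mathrm{CE}}(q)\ge\frac1{16}\,\Gamma_S\Big(\frac KD\Big).$$

*Proof sketch.* Part (a) balances the last two terms of Eq.(5). For (b), the posterior corrects a fraction $\eta$ of the wrong votes at each training input. The KL cost is at most $\eta$ times the total gain in log-likelihood. Appendix B.4 contains the proof. □

By Eq.(6), $\Gamma_S(t\varepsilon)\le t\,\Gamma_S(\varepsilon)$ for $t\ge1$. Thus (a) and (b) match at any fixed confidence level.

**Corollary 1.** *As $\varepsilon\to0$,*
$$\Gamma_S(\varepsilon)/\sqrt\varepsilon\ \longrightarrow\ (\mathbb Ee^S-1)^{1/2}\in(0,\infty].$$
*For the tails in Table 1, $\Gamma_S(\varepsilon)$ has the stated order.*

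Table 1: Optimal generalization gap as $\varepsilon=K/D\to0$. Constants depend on $\alpha$ or $r$.

| Tail $\mathbb P(S>s)$ | Order of the gap |
|---|---|
| $e^{-\alpha s}$, $\alpha>1$ | $\sqrt\varepsilon$ |
| $e^{-s}$ | $\sqrt{\varepsilon\ln(1/\varepsilon)}$ |
| $e^{-\alpha s}$, $0<\alpha<1$ | $\varepsilon^{\alpha/(1+\alpha)}$ |
| $(1+s)^{-r}$, $r>1$ | $(\ln(1/\varepsilon))^{1-r}$ |

The calculation is in Appendix B.5.

**Remark 3.** Ordinary losses lie on both sides of the threshold. A Gaussian regression model with noise variance $\sigma^2$ and residual $Z\sim N(0,\sigma_0^2)$ has loss $S=Z^2/(2\sigma^2)$. Here $\mathbb Ee^S<\infty$ only if $\sigma>\sigma_0$. The correctly specified noise level is exactly the boundary case.

### 3.3 Application to particle ensembles

Following [7, 13], let $\pi$ be supported on a countable set of finite-precision parameters. For distinct particles $\theta_1,\dots,\theta_N$ and $\rho_{\mathrm E}=\frac1N\sum_i\delta_{\theta_i}$,
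$$\mathrm{KL}(\rho_{\mathrm E},\pi)=\frac1N\sum_{i=1}^N\ln\frac1{N\pi(\theta_i)}.$$
Theorem 3 covers all ensembles of all sizes on a single event.

For classification with $k$ labels, take $\bar p=1$ and predict with the label-smoothed probabilities
$$\frac{(1-\eta)p_{\rho_{\mathrm E}}+\eta}{1+(k-1)\eta}.$$
By Eq.(4), their test cross-entropy is at most
$$\widehat{\mathrm{CE}}(\rho_{\mathrm E})+(k-1)\eta+\frac C{\eta D}\Big(\frac1N\sum_{i=1}^N\ln\frac1{N\pi(\theta_i)}+\ln\frac e\xi\Big).$$
This bound contains no population quantity and places no condition on the individual classifiers.

## 4 Discussion and Related work

### 4.1 Relation to existing generalization bounds

The closest results are the second-order bounds [7, 13, 17] and the PAC$^m$ bound [16]. Each bounds a surrogate for $\mathrm{CE}$, and the last approaches $\mathrm{CE}$ as $m$ grows. Their complexity terms involve exponential moments of the loss, and the estimate of that term in [16] grows with $m$.

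For predictively oriented posteriors, McLatchie et al. [14, Assumption 2] assume a uniform convergence rate for the log score. Theorem 3 proves a one-sided, KL-penalized statement of this kind, and Theorem 4 shows which rates are possible. A later result [15, Theorem 2] avoids the assumption for a tempered particle posterior, in Rényi divergence and under a moment condition. Javeed et al. [8] study the excess risk of approximate posteriors of this type, and Vassend [23] treats finitely many models with sub-Gaussian log losses.

In mixture density estimation, the analyses in [6, 18] assume densities bounded away from zero. Compton et al. [5] remove ratio bounds for well-specified estimation from a finite dictionary. Adding a positive term inside the logarithm is a known device [4]. Lipschitz contraction and the Rademacher bound for KL balls [9] give an error of order $\sqrt\varepsilon/\eta$ for the smoothed loss, whereas Eq.(4) has $\varepsilon/\eta$. In the third row of Table 1, that approach gives only the square root of the optimal rate.

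### 4.2 Origin of the proof techniques

Representing an average through repeated posterior draws goes back to margin theory [19] and is used in [7, 13, 16]. The partition in Lemma 2 follows the entropy increment arguments of Tao [21] and Austin [2]. Its summation over scales is the interpolation argument of van Handel [22]. Symmetrization with offsets follows [11], and the passage to exponential moments is a form of the Wills functional bound [24]. What we add is the doubling argument of Lemma 1 and its combination with these partitions, which lets the KL divergence be paid only once.

## 5 Conclusion

We proved a PAC-Bayesian bound that credits a model average with its whole Jensen gap, assuming only an upper bound on the likelihood. Given the KL budget and any distribution of the predictive loss, it attains the optimal generalization gap up to an absolute constant.

Our proof gives a large constant $C$, so Eq.(2) can be numerically smaller at moderate sample sizes. The optimality is a worst-case statement over models, and posteriors with little diversity can generalize faster. Obtaining a small constant, and a sharp bound that also adapts to the spread of the individual likelihoods, remain open.

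## A Further preliminaries

We use three standard facts.

**Fact 1 (change of measure and data processing).** For bounded measurable $F$, we have $\mathbb E_qF-\mathrm{KL}(q,\pi)\le\ln\mathbb E_\pi e^F$. For $f$ with values in $[0,1]$, we have $\mathrm{KL}(q,q')\ge\mathrm{kl}(\mathbb E_qf,\mathbb E_{q'}f)$, where $\mathrm{kl}$ is the divergence between Bernoulli laws.

**Fact 2 (Sudakov–Fernique [1, Theorem 2.2.3]).** Let $X,X'$ be centered Gaussian processes on a finite set, with $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$. For any constants $b_t$,
$$\mathbb E\max_t(X_t-b_t)\le\mathbb E\max_t(X'_t-b_t).$$

**Fact 3 (Gaussian infimum convolution [3, 10, 20]).** For a standard Gaussian vector $g$ and Lipschitz $F$,
$$\mathbb E\exp\Big(\inf_y\big\{F(y)+\tfrac12\|g-y\|^2\big\}\Big)\le\exp\big(\mathbb EF(g)\big).$$

Also, $s\le2\sinh(s/2)$ for $s\ge0$ gives
$$\ln^2u\le(1-u)^2/u\le v(u),\qquad 0<u\le1. \tag{7}$$
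The symbol $\lesssim$ hides an absolute constant.

## B Proofs of Section 3

### B.1 Proof of Proposition 1

The density $2(1-t)$ on $[0,1]$ has mean $1/3$, so the Jensen inequality gives
$$e^z-1-z=z^2\int_0^1(1-t)e^{tz}\,dt\ge\tfrac12z^2e^{z/3}.$$
Put $y=\mathbb E_qe^L\in[1,e^\beta]$. Since $\mathbb E_qL=0$ and $2L/3\le\beta$,
$$J=\ln y\ge\frac{y-1}y\ge\tfrac12\mathbb E_q\big[L^2e^{L/3-\beta}\big]\ge\tfrac12\mathbb E_q\big[L^2e^{L-2\beta}\big]=2R.$$
For two equally weighted models with $L=\pm t$, we have $J=\ln\cosh t$ and $R=\frac14t^2e^{-2t}\cosh t$. Their ratio tends to $2$ as $t\to0$. □

### B.2 Proof of Theorem 2

Throughout, $m$ and $M$ are powers of two. Put
$$X_q=\sum_dg_d\ln u_d(q),\qquad V(q)=\sum_dv(u_d(q)),\qquad u_{\min}=\min_{d,q}u_d(q)>0.$$

#### B.2.1 A process for small changes

With independent standard Gaussians $g_{m,d}$, define
$$Y_q=\sum_{m\le M}\sum_dg_{m,d}\,(1-u_d(q))^m.$$

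**Lemma 1.** *For every $M$ and $\lambda>0$,*
$$\mathbb E\max_q\{Y_q-\lambda V(q)-\mathrm{KL}(q,\pi)/\lambda\}\le0.$$

*Proof.* On $\Theta^m$, define
$$k_{m,d}=\prod_{j=1}^m(1-f_d(\theta_j))\in[0,1],\qquad A_m=\sum_d\Big(g_{m,d}-\frac{\lambda m}2\Big)k_{m,d}.$$
For fixed parameters, the Gaussian moment generating function gives
$$\mathbb Ee^{\lambda mA_m}=\exp\Big(\frac{\lambda^2m^2}2\sum_d(k_{m,d}^2-k_{m,d})\Big)\le1. \tag{8}$$
Set $F_1=A_1$ and
$$F_{2m}(\theta_{1:2m})=\tfrac12F_m(\theta_{1:m})+\tfrac12F_m(\theta_{m+1:2m})+A_{2m}(\theta_{1:2m}).$$
Let $Z_m=\mathbb E_{\pi^{\otimes m}}e^{\lambda mF_m}$. Condition on the Gaussians of levels at most $m$. By Eq.(8), the conditional mean of $Z_{2m}$ is at most $Z_m^2$. The Jensen inequality then gives $\mathbb E\ln Z_{2m}\le2\,\mathbb E\ln Z_m$. Likewise $\mathbb E\ln Z_1\le0$, so $\mathbb E\ln Z_M\le0$.

Since $\mathrm{KL}(q^{\otimes M},\pi^{\otimes M})=M\,\mathrm{KL}(q,\pi)$, Fact 1 gives, for all $q$,
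$$\frac{\ln Z_M}{\lambda M}\ge\mathbb E_{q^{\otimes M}}F_M-\frac{\mathrm{KL}(q,\pi)}\lambda=Y_q-\frac\lambda2\sum_d\sum_{m\le M}m(1-u_d(q))^m-\frac{\mathrm{KL}(q,\pi)}\lambda.$$
Finally, $m(1-u)^m\le2\sum_{m/2<j\le m}(1-u)^j$, so $\sum_mm(1-u)^m\le2v(u)$. Take the maximum over $q$ and then expectations. □

#### B.2.2 Partitions for large changes

Let $w$ be a probability distribution on $\mathcal Q$ with full support, and put
$$\bar K=\mathbb E_w\mathrm{KL}(q,\pi),\qquad\bar V=\mathbb E_wV(q).$$
For nonempty $A\subseteq\mathcal Q$, let $q_A=\sum_{q\in A}w(q|A)\,q$. For a partition $\mathcal P$ of $\mathcal Q$, let $H(\mathcal P)=-\sum_{A\in\mathcal P}w(A)\ln w(A)$.

**Lemma 2.** *There are partitions $\mathcal P_2,\mathcal P_4,\dots$ with $\sum_{m\ge2}H(\mathcal P_m)/m\le2\bar K$ such that, for every $A\in\mathcal P_m$ and every nonempty $B\subseteq A$,*
$$w(B|A)\le\exp\big(1-m\,\mathrm{KL}(q_B,q_A)\big). \tag{9}$$

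*Proof.* Put $I(\mathcal P)=\sum_{A\in\mathcal P}w(A)\mathrm{KL}(q_A,\pi)$. By convexity, $0\le I\le\bar K$. Let $\mathcal P_m$ maximize $I-H/m$, and let $\Phi_m\in[0,\bar K]$ be the maximum. Using $\mathcal P_m$ as a candidate at level $2m$ gives
$$\Phi_{2m}\ge\Phi_m+H(\mathcal P_m)/(2m).$$
Summing proves the entropy bound.

Eq.(9) is trivial for $B=A$. Otherwise, split $A$ into $B$ and $B'=A\setminus B$, and put $t=w(B|A)$. This increases $I$ by
$$w(B)\mathrm{KL}(q_B,q_A)+w(B')\mathrm{KL}(q_{B'},q_A)\ge w(A)\,t\,\mathrm{KL}(q_B,q_A).$$
It increases $H$ by $w(A)$ times the binary entropy of $t$, which is at most $w(A)\,t\ln(e/t)$. Maximality gives $m\,\mathrm{KL}(q_B,q_A)\le\ln(e/t)$. □

For $m\ge2$, let $a_{m,d}(q)=u_d(q_A)$, where $A$ is the cell of $\mathcal P_m$ containing $q$. For $m=1$, set $\mathcal P_1=\{\mathcal Q\}$ and $a_{1,d}=1$. Define
$$r_{m,d}(q)=\Big(\Big|\ln\frac{u_d(q)}{a_{m,d}(q)}\Big|-1\Big)_+^2,\qquad W_m(q)=\sum_dr_{m,d}(q).$$

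**Lemma 3.** *We have $\sum_{m\ge1}m\,\mathbb E_wW_m\lesssim\bar V$, and $W_m\equiv0$ for all large $m$.*

*Proof.* Eq.(7) gives $W_1\le V$. Now fix $m\ge2$, an index $d$ and a cell $A\in\mathcal P_m$, and let $\mathbb P$ and $\mathbb E$ refer to $q\sim w(\cdot|A)$. Write $u=u_d(q)$, $a=\mathbb Eu$, $y=ma$ and $r=r_{m,d}(q)$. If $a=1$, then $r=0$, so assume $a<1$. The residual $r$ vanishes outside
$$B_+=\{u>ea\},\qquad B_-=\{u<a/e\}.$$

*Probabilities of the two events.* The inequality $\mathrm{kl}(s,a)\ge s\ln(s/a)-s+a$ shows that $\mathrm{kl}(s,a)\ge a$ for $s\ge ea$, and that $\mathrm{kl}(s,a)\ge a/4$ for $s\le a/e$. In the latter case $s\le1/2$, so also
$$\mathrm{kl}(s,a)\ge\tfrac12\ln\tfrac1{1-a}-\ln2,\quad\text{that is,}\quad e^{-2\mathrm{kl}(s,a)}\le4(1-a).$$
Apply Eq.(9) and data processing with $s=u_d(q_{B_\pm})$. We obtain
$$\mathbb P(B_+)\le e^{1-y},\qquad\mathbb P(B_-)\le4e(1-a)e^{-(m-2)a/4}\le18(1-a)e^{-y/4}. \tag{10}$$
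Since $y\ge mu_{\min}$, both probabilities are below $\min_qw(q)$ for large $m$, uniformly in $A$ and $d$. The events are then empty, so $W_m\equiv0$.

*Size of the residual.* Define
$$\omega(z)=\frac1{\sqrt z\,(1+z)},\qquad\chi_m(u)=(1-u)\,\omega(mu).$$
The function $\chi_m$ is a product of nonnegative, nonincreasing, convex functions on $(0,1]$. It is therefore convex, and $\chi_m(a)\le\mathbb E\chi_m(u)$.

If $B_+$ is nonempty, then $1-a\ge1/2$. On $B_+$ we have $r^2=\ln^4(u/(ea))\lesssim u/a$. The Cauchy–Schwarz inequality and Eq.(10) give
$$\mathbb E[r\mathbf 1_{B_+}]\lesssim e^{-y/2}\lesssim(1-a)\,\omega(y)=\chi_m(a).$$
On $B_-$ we have $1-u\ge1/2$, and hence
$$r\le\ln^2\frac y{mu}\le2(\ln y)_+^2+2\Big(\ln\frac1{mu}\Big)_+^2\lesssim y+\chi_m(u).$$
By Eq.(10),
$$\mathbb E[r\mathbf 1_{B_-}]\lesssim(1-a)\,ye^{-y/4}+\mathbb E\chi_m(u)\lesssim\chi_m(a)+\mathbb E\chi_m(u).$$
Thus $\mathbb Er\lesssim\mathbb E\chi_m(u)$ in every cell.

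*Summation.* Average over cells and sum over $d$ and $m$. The claim follows from
$$\sum_mm\,\chi_m(u)=v(u)\sum_m\frac{\sqrt{mu}}{1+mu}\le\frac{2\,v(u)}{1-2^{-1/2}}.\qquad□$$

#### B.2.3 Comparison of the processes

Let $\hat q$ be any measurable $\mathcal Q$-valued function of $g$, and let $w$ be its law. Discard the elements of $\mathcal Q$ with $w(q)=0$. Choose $M\ge1/u_{\min}$ with $W_M\equiv0$. Write $\mathcal P_m(q)$ for the cell containing $q$. With further independent standard Gaussians $\gamma_{m,A}$, define
$$T_q=\sum_{m<M}\sqrt{W_m(q)}\ \gamma_{2m,\mathcal P_{2m}(q)}.$$

*Increments.* Fix $q,q'$ and put $\delta_d=|\ln u_d(q)-\ln u_d(q')|$. For a given $d$, let $u\le u'$ be the two values, and choose $m$ with $1/(2u')<m\le1/u'$. Then $m\le M$. On $[0,1/m]$, the derivative of $(1-s)^m$ has absolute value at least $m/e$. Hence
$$(1-u)^m-(1-u')^m\ge\frac{m(u'-u)}e\ge\frac{1-e^{-\delta_d}}{2e}\ge\frac{\min(\delta_d,2)}{13}.$$
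Consequently,
$$\sum_d\min(\delta_d,2)^2\le169\,\mathbb E(Y_q-Y_{q'})^2. \tag{11}$$

Next, let $m\le M$ be the largest level at which $q$ and $q'$ share a cell. They have the same centers $a_{m,d}$, so
$$\delta_d\le\min(\delta_d,2)+\sqrt{r_{m,d}(q)}+\sqrt{r_{m,d}(q')}. \tag{12}$$
If $m<M$, they lie in different cells at level $2m$, which gives
$$W_m(q)+W_m(q')\le\mathbb E(T_q-T_{q'})^2. \tag{13}$$
If $m=M$, Eq.(13) holds because its left side is zero. Square Eq.(12), sum over $d$, and use Eqs.(11) and (13):
$$\mathbb E(X_q-X_{q'})^2=\sum_d\delta_d^2\le507\,\mathbb E(Y_q-Y_{q'})^2+3\,\mathbb E(T_q-T_{q'})^2.$$
Since $Y$ and $T$ are independent, the increments of $X$ are dominated by those of $23Y+2T$.

*Penalties.* For $\lambda>0$, put
$$b^Y_q=\lambda V(q)+\frac{\mathrm{KL}(q,\pi)}\lambda,\qquad b^T_q=\sum_{m<M}\Big(\lambda mW_m(q)-\frac{\ln w(\mathcal P_{2m}(q))}{\lambda m}\Big).$$
We have $\gamma\sqrt W\le\lambda mW+\gamma^2/(4\lambda m)$. Also, by the Jensen inequality,
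$$\mathbb E\max_{A\in\mathcal P_{2m}}\Big\{\frac{\gamma_{2m,A}^2}4+\ln w(A)\Big\}\le\ln\sum_Aw(A)\,\mathbb Ee^{\gamma_{2m,A}^2/4}=\ln\sqrt2.$$
Since $\sum_m1/m\le2$, it follows that $\mathbb E\max_q(T_q-b^T_q)\le1/\lambda$. Lemmas 2 and 3 give $\mathbb E_wb^T\le C'\lambda\bar V+4\bar K/\lambda$ for an absolute constant $C'$.

*Conclusion.* Put $b=23b^Y+2b^T$. These numbers depend on $w$ but are not random. Fact 2 and Lemma 1 give
$$\mathbb EX_{\hat q}\le\mathbb E\max_q(X_q-b_q)+\mathbb E_wb\le(23+2C')\lambda\bar V+\frac{31\bar K+2}\lambda.$$
Take $\lambda=31\tau$ and $C_0=31(23+2C')$. Then
$$\mathbb E\big[\tau X_{\hat q}-C_0\tau^2V(\hat q)-\mathrm{KL}(\hat q,\pi)\big]\le1.$$
This holds for every $\hat q$, in particular for the maximizer in Eq.(3). □

### B.3 Proof of Theorem 3

*Step 1: an exponential form of Theorem 2.* Let $F(g)$ be the maximum in Eq.(3), a Lipschitz function of $g$. For every vector $t$,
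$$\inf_y\big\{\langle y,t\rangle+\tfrac12\|g-y\|^2\big\}=\langle g,t\rangle-\tfrac12\|t\|^2.$$
For $t=(\tau\ln u_d(q))_d$, Eq.(7) gives $\|t\|^2\le\tau^2V(q)$. Fact 3 therefore yields
$$\mathbb E\exp\max_q\big\{\tau X_q-(C_0+\tfrac12)\tau^2V(q)-\mathrm{KL}(q,\pi)\big\}\le e.$$
Let $\sigma_d$ be the sign of $g_d$ and let $\mu=\mathbb E|g_1|$, so that $\mathbb E[g_d|\sigma]=\mu\sigma_d$ and $\mu^2\ge1/2$. Replace $\tau$ by $\tau/\mu$ and apply the conditional Jensen inequality. With $C_1=2C_0+1$,
$$\mathbb E\exp\max_q\Big\{\tau\sum_d\sigma_d\ln u_d(q)-C_1\tau^2V(q)-\mathrm{KL}(q,\pi)\Big\}\le e. \tag{14}$$
By monotone convergence, Eq.(14) extends to countable $\mathcal Q$.

*Step 2: symmetrization.* Rescale so that $\bar p=1$. Put
$$f(x,\theta)=p(x|\theta)+\tfrac\eta2\big(1-p(x|\theta)\big)\in[\eta/2,1].$$
Let $u_q(x)=\mathbb E_qf(x,\theta)$, $\psi_q=\ln u_q$ and $v_q=v(u_q)$. Set $\tau=\eta/(8C_1)$ and $\kappa=2C_1\tau^2=\tau\eta/4$, and define
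$$\Lambda=\sup_q\Big\{\tau\sum_d\big(\psi_q(x_d)-\mathbb E_\nu\psi_q\big)-\kappa\sum_d\big(v_q(x_d)+\mathbb E_\nu v_q\big)-\mathrm{KL}(q,\pi)\Big\}.$$
The supremum is over all $q$ with finite KL divergence; for other $q$ the theorem is trivial. It equals the supremum over a fixed countable set. Indeed, the pairs $(dq/d\pi,\mathrm{KL}(q,\pi))$ form a subset of the separable space $L^1(\pi)\times\mathbb R$, and the expression in braces is continuous in this pair.

Let $x'_1,\dots,x'_D$ be an independent sample. Apply the Jensen inequality, and then swap $x_d$ and $x'_d$ according to independent signs $\sigma_d$. This gives
$$\mathbb Ee^\Lambda\le\mathbb E\exp\sup_q\Big\{\tau\sum_d\sigma_d\big(\psi_q(x_d)-\psi_q(x'_d)\big)-\kappa\sum_d\big(v_q(x_d)+v_q(x'_d)\big)-\mathrm{KL}(q,\pi)\Big\}.$$
The expression in braces is the average of
$$2\tau\sum_d\sigma_d\psi_q(x_d)-2\kappa\sum_dv_q(x_d)-\mathrm{KL}(q,\pi)$$
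and its copy with $(-\sigma,x')$ in place of $(\sigma,x)$. Since $2\kappa=C_1(2\tau)^2$, convexity and Eq.(14), applied conditionally on the samples, give $\mathbb Ee^\Lambda\le e$. By the Markov inequality, $\Lambda\le\ln(e/\xi)$ with probability at least $1-\xi$.

*Step 3: absorbing the offsets.* Put $y=\frac\eta2(1-p_q)/u_q\in[0,1]$. Then
$$y\ge\tfrac\eta2v_q,\qquad p_q=u_q(1-y),\qquad(1-\eta)p_q+\eta=u_q(1+y).$$
Using $\ln(1-y)\le-y$ and $\ln(1+y)\ge y/2$, we get
$$\ln p_q\le\psi_q-\tfrac\eta4v_q,\qquad\ln\big((1-\eta)p_q+\eta\big)\ge\psi_q+\tfrac\eta4v_q.$$
Hence every $q$ satisfies
$$\tau D\big(\mathrm{CE}_\eta(q)-\widehat{\mathrm{CE}}(q)\big)-\mathrm{KL}(q,\pi)\le\Lambda.$$
This proves Eq.(4) with $C=8C_1$. Eq.(5) follows from the definitions of $J$ and $\varphi_q$. □

### B.4 Proof of Theorem 4

The function $\varphi_S$ is continuous and increasing, with $\varphi_S(0)=0$ and $\varphi_S(1)=\mathbb ES$. Let $\eta_\varepsilon$ be the largest $\eta\in(0,1]$ with $\eta\varphi_S(\eta)\le\varepsilon$. Then $\Gamma_S(\varepsilon)=\varphi_S(\eta_\varepsilon)$. If $\eta_\varepsilon<1$, this also equals $\varepsilon/\eta_\varepsilon$.

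**(a)** Put $\varepsilon=(K+\ln(e/\xi))/D$. For $q\in\mathcal Q(S,K)$, stochastic domination gives $\varphi_q\le\varphi_S$. If $\eta_\varepsilon<1$, apply Theorem 3 with $\eta=\eta_\varepsilon$. If $\eta_\varepsilon=1$, the gap is at most $\mathbb E_\nu\ell_q\le\mathbb ES=\Gamma_S(\varepsilon)$, because $\ell_q\ge0$.

**(b)** Put $\eta=\eta_{K/(4D)}$ and $\varphi=\varphi_S(\eta)$. Then $\varphi\ge\Gamma_S(K/D)/4$.

*Construction.* Let $s:(0,1]\to[0,\infty)$ be nonincreasing and map the uniform distribution to the law of $S$. Choose $n>D+1$ so large that
$$\int_{(D+1)/n}^1s(t)\,dt\ge\mathbb ES-\varphi/4,$$
and put $s_j=s(j/n)$. Inputs are uniform on $\{1,\dots,n\}$, and the label is always $1$. For a uniform input $j$, the variable $s_j$ is stochastically dominated by $S$.

Let $\Theta=\{0,1\}^n$, where model $\theta$ gives label $1$ probability $\theta_j$ at input $j$. Under $\pi$, the coordinates are independent Bernoulli variables with means $u_j=e^{-s_j}$. Given the sample, let $q$ be the product measure that raises the mean to
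$$u'_j=\eta+(1-\eta)u_j$$
at each observed input and leaves the other means unchanged. The predictive loss at $j$ is at most $s_j$, so $q$ satisfies the tail condition.

*The KL divergence.* The law $\mathrm{Ber}(u'_j)$ is the mixture $\eta\delta_1+(1-\eta)\mathrm{Ber}(u_j)$. For $\eta<1$, this gives
$$\mathrm{kl}(u'_j,u_j)=\eta\ln\frac{u'_j}{u_j}-(1-\eta)\,\mathrm{kl}(u_j,u'_j)\le\eta\ln\big(1+\eta(e^{s_j}-1)\big).$$
For $\eta=1$, the final bound holds with equality. Hence $\mathbb E\,\mathrm{KL}(q,\pi)\le D\eta\varphi\le K/4$, and $\mathrm{KL}(q,\pi)\le K$ with probability at least $3/4$.

*The test loss.* At most $D$ inputs are observed, so
$$\mathrm{CE}(q)\ge\frac1n\sum_{j>D}s_j\ge\mathbb ES-\varphi/4.$$

*The training loss.* The variable $\widehat{\mathrm{CE}}(q)$ is the average of $D$ independent copies of
$$-\ln u'_j=s_j-\ln\big(1+\eta(e^{s_j}-1)\big).$$
This is nondecreasing in $s_j$, so its mean is at most $\mathbb ES-\varphi$. By Eq.(7),
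$$\ln^2u'_j\le\frac{1-u_j}{u'_j}=\frac1\eta\Big(1-\frac{u_j}{u'_j}\Big)\le\frac1\eta\ln\frac{u'_j}{u_j}.$$
Thus $\widehat{\mathrm{CE}}(q)$ has variance at most $\varphi/(\eta D)$. If $\eta<1$, this equals $4\varphi^2/K$. If $\eta=1$, the variance is zero. Since $K\ge64$, the Chebyshev inequality gives $\widehat{\mathrm{CE}}(q)\le\mathbb ES-\varphi/2$ with probability at least $3/4$.

With probability at least $1/2$, both events occur. Then $q\in\mathcal Q(S,K)$, and its gap is at least $\varphi/4\ge\Gamma_S(K/D)/16$. □

### B.5 Proof of Corollary 1

As $\varepsilon\to0$, we have $\eta_\varepsilon\to0$ and $\Gamma_S(\varepsilon)^2/\varepsilon=\varphi_S(\eta_\varepsilon)/\eta_\varepsilon$. By monotone convergence, this tends to $\mathbb Ee^S-1$.

For Table 1, write
$$\varphi_S(\eta)=\int_0^\infty\mathbb P(S>s)\,\frac{\eta e^s}{1-\eta+\eta e^s}\,ds.$$
The fraction lies between $\frac12\min(1,\eta e^s)$ and $\min(1,\eta e^s)$. Split the integral at $s=\ln(1/\eta)$. In the four rows, $\varphi_S(\eta)$ then has order
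$$\eta,\qquad\eta\ln(1/\eta),\qquad\eta^\alpha,\qquad(\ln(1/\eta))^{1-r},$$
respectively. Solving $\eta\varphi_S(\eta)=\varepsilon$ and using $\Gamma_S(\varepsilon)=\varphi_S(\eta_\varepsilon)$ gives the stated rates. □
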